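# Hidden reversibility is undecidable from three-step transition statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a reversible simulation is observed through a finite partition of its state space, the observed sequence is usually not Markovian, but its statistics obey inequalities inherited from the hidden chain. Wu and Noé use such inequalities to correct the estimated autocovariances of transition counts, and hence the error bars of free energies. We ask for the complete set of constraints: which distributions of $m+1$ consecutive observations come from a stationary reversible Markov chain in discrete time? For $m\le2$ there is a finite criterion. For $m=3$ we give a complete infinite family of inequalities and prove that no effective criterion exists. For a fixed, large number of observed states, it is undecidable whether a rational distribution has such a realization. This remains true if only the stationary distribution and the transition matrices at lags 1, 2 and 3 must be reproduced, and whether or not the hidden chain must be finite or irreducible. For the same number of states, the realizable set is not semialgebraic, and three-step statistics can force the asymptotic variance of a free energy difference above any computable function of their bit size. These results concern exact data. The distance to the realizable set can be computed to any prescribed accuracy.

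## 1. Introduction

Simulations of molecules and spin systems are commonly analyzed by dividing the configuration space into finitely many sets and counting transitions between them. The simulated dynamics is often a reversible Markov chain. The sequence of visited sets then keeps its time symmetry but generally loses the Markov property [13].

Wu and Noé [17] developed a free energy estimator for this situation. They interpret it as a projection of the observed transition frequencies onto the set allowed by detailed balance, and they prove convergence without a Markov assumption. Their error analysis needs the autocovariances of the transition counts, which involve several transitions at once. There they assume that the observations are a function of a hidden reversible chain. From this they derive inequalities for the autocovariances, following Geyer [4], and use them to correct the estimates.

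For single transitions, then, the feasible set is known exactly. For several transitions, only some necessary conditions are used. It is natural to ask what the remaining conditions are.

Without reversibility of the hidden chain the question is easy. Every stationary distribution of $m+1$ consecutive observations is produced by a Markov chain of order $m$, and the difficulties of hidden Markov realization concern whole processes or small realizations [15]. With reversibility, a classical necessary condition is reflection positivity [6, 8]. The closest work known to us is that of Skinner and Dunkel [12], who minimize entropy production over hidden models with prescribed two-step statistics by reducing to a finite optimization problem.

We show that two steps are the limit of any such exact reduction. With three steps, which already enter the first term of the variance series in [17], feasibility is undecidable. Every algorithmically checkable list of necessary conditions is therefore incomplete.

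Undecidability is known for several other consistency problems. For probabilistic automata it arises from words of unbounded length [2]. For finitely many statistics it arises with graph homomorphism densities [5], translation-invariant fields on $\mathbb Z^2$ [16] and quantum correlations [3]. Here the data are the probabilities of four consecutive observations of a classical time series.

Our proof uses two familiar devices: the simulation of machines by piecewise affine maps [9], and a vanishing sum of squares that forces structure. The further difficulty is that the statistics must be written down exactly, without running the machine. We do this by hiding a computation of unknown length among a fixed finite collection of short ones.

Section 2 defines the problem and Section 3 describes the feasible sets. Section 4 contains the undecidability theorem and its consequence for error analysis. Section 5 gives a small example. The proofs of the theorems are in the appendices.

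**Nomenclature**

| Symbol | Meaning |
|---|---|
| $\mathcal S$, $n$ | set of observed states, called *letters*, and its size |
| $\Delta$ | set of probability vectors on $\mathcal S$ |
| $\delta_a$ | unit vector of the letter $a$ |
| $\pi$ | stationary distribution of the letters |
| $X(h)$ | matrix $[\Pr(x_0=i,\,x_h=j)]$ |
| $P$, $\mu$ | transition operator and stationary law of the hidden chain |
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | inner product and norm of $L^2(\mu)$ |

## 2. Background

An *$m$-step table* is a probability distribution $p$ on $\mathcal S^{m+1}$ with the following two properties.

**Stationarity.** Its marginals on the first $m$ and on the last $m$ coordinates agree.

**Detailed balance.** Every word has the same probability as its reverse.

Every table is a marginal of a stationary, time-reversible process, namely the Markov chain of order $m$ that it defines. The following requirement is stronger.

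**Definition 2.1.** A *reversible system* is a stationary reversible Markov chain $\{y_t\}$ on a standard Borel space, together with a measurable map $f$ into $\mathcal S$. We write $x_t=f(y_t)$. The system *realizes* $p$ if $(x_0,\dots,x_m)$ has distribution $p$. Tables that have a realization are called *feasible*, and they form the set $\mathcal P_m$.

Assumption 4.6 of [17] also requires irreducibility. Our undecidability theorem holds with or without it.

Define the *prediction vector* $u(y)\in\Delta$ by $u_a(y)=\Pr(x_1=a\mid y_0=y)$. By reversibility, it is also the conditional law of the preceding letter. The Markov property gives

$$p(a,b,c)=\mathbb E\big[1_{x_1=b}\,u_a(y_1)\,u_c(y_1)\big],\tag{2.1}$$

$$p(a,b,c,d)=\mathbb E\big[1_{x_1=b,\;x_2=c}\,u_a(y_1)\,u_d(y_2)\big].\tag{2.2}$$

The error analysis of [17] uses the autocovariances $\kappa(h)$ of the transition indicators, with entries

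$$\Pr(x_0=i,\,x_1=j,\,x_h=k,\,x_{h+1}=l)-X(1)_{ij}X(1)_{kl}.$$

A three-step table thus carries the same information as $X(1)$, $\kappa(1)$ and $\kappa(2)$. The first inequality of [17, Theorem 4.7] reads

$$\sum_{i,j}\big(p(j,i,j)+p(j,i,i,j)-2X(1)_{ij}^2\big)\ \ge\ \|\kappa(1)+\kappa(2)\|_{\max},\tag{2.3}$$

where the right side is the largest absolute entry. A three-step table also determines $X(1),X(2),X(3)$, or equivalently $\pi$ and the transition matrices at lags 1, 2 and 3.

*Remark 2.2.* We use Tarski's theorem [14] that first-order statements about polynomial inequalities over $\mathbb R$ with rational coefficients are decidable. In particular, it is decidable whether a rational table has a realization with a given finite number of hidden states.

## 3. Feasible tables

### 3.1. One and two steps

A matrix is *completely positive* if it is a finite sum of matrices $vv^{\mathrm T}$ with entrywise nonnegative $v$ [1]. The next statement is elementary, and is included to locate the threshold.

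**Theorem 3.1.** *Every one-step table is feasible. A two-step table is feasible if and only if $[p(a,b,c)]_{a,c}$ is completely positive for every $b$. In that case it has a realization with at most $n^2(n+1)/2$ hidden states.*

*Proof.* See Appendix A.

By Remark 2.2, feasibility of rational two-step tables is decidable. The same holds if only $X(1)$ and $X(2)$ are prescribed.

### 3.2. Three steps

For a real array $\varphi$ on $\mathcal S^4$ and polynomial maps $F_b:\Delta\to\mathbb R^{\mathcal S}$, $b\in\mathcal S$, define a function on $(\mathcal S\times\Delta)^2$ by

$$\psi_{\varphi,F}(b,u;c,v)=\sum_{a,d}\varphi(a,b,c,d)\,u_av_d+F_b(u)\cdot(\delta_c-u)+F_c(v)\cdot(\delta_b-v).$$

**Theorem 3.2.**

1. *A three-step table $p$ is feasible if and only if*
$$\sum_{w\in\mathcal S^4}\varphi(w)p(w)\ \ge\ \min\psi_{\varphi,F}\qquad\text{for all }\varphi,F.\tag{3.1}$$
*In particular, $\mathcal P_3$ is compact and convex.*
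2. *For every $\varepsilon>0$, each $p\in\mathcal P_3$ is within $\ell^1$ distance $2\varepsilon$ of a table realized with at most $n\lceil n/\varepsilon\rceil^n$ hidden states. Hence the $\ell^1$ distance from a rational table to $\mathcal P_3$ can be computed to any prescribed accuracy.*

*Proof.* See Appendix B.

## 4. Undecidability of three-step feasibility

### 4.1. Main results

A *two-counter machine* has counters $k_1,k_2\ge0$ and finitely many instructions of two forms:

- *increment:* increase $k_i$ by one and jump;
- *test:* if $k_i=0$, jump; otherwise decrease $k_i$ by one and make a possibly different jump.

A jump leads to an instruction, to *accept* or to *reject*.

Minsky [10] proved that every partial recursive function $\phi$ is computed by a two-counter program, in the following sense. Started from $(2^e,0)$, the program halts with $(2^{\phi(e)},0)$ if $\phi(e)$ is defined, and runs forever otherwise.

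Let $\phi(e)$ be the output of the $e$-th program on input $e$. We obtain one fixed machine $\mathcal M$ that accepts $e$ when $\phi(e)=0$ and rejects $e$ when $\phi(e)$ is defined and nonzero. No decidable set contains all accepted inputs and no rejected input [11]. In particular, both sets are infinite and undecidable. By adding idle instructions, we may assume that every computation takes at least three steps.

**Theorem 4.1.** *There are a finite set $\mathcal S$ and an algorithm that assigns to each input $e$ a rational three-step table $p_e$ on $\mathcal S$, with all $\pi_i>0$, such that the following hold.*

1. *If $\mathcal M$ accepts $e$, then $p_e$ is realized by a finite irreducible reversible system.*
2. *If $\mathcal M$ rejects $e$, then no reversible system has the matrices $X(1),X(2),X(3)$ of $p_e$.*
3. *If $\mathcal M$ accepts $e$ after $N$ steps, then every reversible system with these three matrices has at least $N$ hidden states.*

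*Proof.* See Appendix E, which uses the construction and the two lemmas below.

**Corollary 4.2.** *For this set $\mathcal S$ the following hold.*

1. *Let $\mathcal C$ be any class of reversible systems that contains all finite irreducible ones. It is undecidable whether a rational three-step table has a realization in $\mathcal C$. It is also undecidable whether three rational matrices are the matrices $X(1),X(2),X(3)$ of a system in $\mathcal C$.*
2. *The set $\mathcal P_3$ is not semialgebraic, even with arbitrary real coefficients.*
3. *Some rational feasible table has no finite realization. Among rational tables that have one, the least number of hidden states is not bounded by any computable function of the bit size.*

*Proof.* See Appendix E.

*Remark 4.3.* Inequality (2.3), the condition of Theorem 3.1, and the inequalities (3.1) up to any fixed degree of $F$ are all decidable by Tarski's theorem. Some infeasible table therefore satisfies all of them together.

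*Remark 4.4.* It is likewise undecidable whether a rational three-step table forces entropy production to be bounded away from zero. To see this, let a stationary hidden chain, not necessarily reversible, produce $p$. If its pair law is $Q$, its entropy production is $\mathrm{KL}(Q\|Q^{\mathrm T})$. Replace $Q$ by $(Q+Q^{\mathrm T})/2$ in one step at a time. This preserves the stationary law and changes the table by at most $\frac32 d_{\mathrm{TV}}(Q,Q^{\mathrm T})$ in total variation. By Pinsker's inequality and the closedness of $\mathcal P_3$, the infimum of the entropy production is zero exactly when $p$ is feasible.

### 4.2. Construction of the tables

The hidden chain will walk back and forth along computations of $\mathcal M$. The counters will be stored in the probabilities with which letters are emitted.

**Nodes.** A *code* is a vector

$$z=(z^{(1)},z^{(2)},z^{(3)})=(2^{-k_1},\,2^{-k_2},\,s),\qquad s\in\{0,\dots,5\}.$$

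The third coordinate is the *flag*. The input $e$ has the code $z^*=(2^{-2^e},1,5)$.

Every node has a *phase* in $\mathbb Z/3$. For each phase there are

- one *machine node* for each increment instruction;
- two machine nodes for each test, one for each outcome;
- two *exits*, $L$ and $R$.

Each machine node $c$ also has an *entry* $B_c$, whose phase is one less than that of $c$. There is one further entry $I$, of phase 0. Each node $c$ has a guard and an affine map $A_c$ of $\mathbb R^3$:

| Node | Guard | Map $A_c$ |
|---|---|---|
| increment of $k_i$ | none | halves $z^{(i)}$ |
| test of $k_i$, zero | $z^{(i)}>3/4$ | identity |
| test of $k_i$, positive | $z^{(i)}<3/4$ | doubles $z^{(i)}$ |
| $L$ | $z^{(3)}<9/2$ | identity |
| $R$ | $z^{(3)}>9/2$ | identity |
| $B_c$ | none | identity |
| $I$ | none | constant $z^*$ |

The codes that satisfy a guard form a bounded set at positive distance from the boundary of the guard. We can therefore fix a closed tetrahedron $K_c$ that lies inside the guard of $c$ and contains all these codes in its interior. Take its vertices $v_{c,0},\dots,v_{c,3}$ rational. Its barycentric coordinates $\lambda_{c,a}$ are affine functions on $\mathbb R^3$, positive in the interior of $K_c$, and

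$$\sum_a\lambda_{c,a}(z)=1,\qquad \sum_a\lambda_{c,a}(z)\,v_{c,a}=z\qquad(z\in\mathbb R^3).\tag{4.1}$$

**Letters.** Give each node $c$ a copy $\hat c$. The set $\mathcal S$ consists of the pairs $(c,a)$ and $(\hat c,a)$ with $0\le a\le3$, and two more letters $\ell$ and $r$. The *type* of a letter is $c$, $\hat c$, $\ell$ or $r$ accordingly. This set does not depend on $e$.

**Strands.** Choose an instruction, counter values, a flag and a phase, such that $\mathcal M$ runs from there for at least $J\ge1$ steps. A *strand of length $J$* is a path with the following sites, along which the phases of the nodes increase by one.

- Site $t$, for $1\le t\le J$, carries the node $c_t$ of the $t$-th step and the code $z_t$ before that step.
- Site $J+1$ carries an exit and the code $A_{c_J}z_J$. The exit may always be $L$. It may be $R$ if step $J$ leads to *accept*.
- Site $J+2$ is a *hub*, of type $\ell$ after $L$ and of type $r$ after $R$.
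- Site 0 carries the node $B_{c_1}$ and the code $z_1$.

Such a strand is called *free*. An *anchored* strand follows the computation on input $e$ from its beginning, with flag 5. It has the node $I$ at site 0 instead, and an additional hub of type $\ell$ at site $-1$. A strand is *legal* if the code at its exit satisfies the guard of the exit.

The edge between sites $t$ and $t+1$ has weight $2^{-t}$. Each site $t$ other than a hub also has a *twin*, attached to it alone by an edge of weight $2^{-t}$. A walker at a site with node $B_c$ thus moves ahead or to the twin with probability $1/2$ each. At any other node it moves back, ahead or to the twin with probabilities $1/2$, $1/4$ and $1/4$.

A site with node $c$ and code $z$ emits the letter $(c,a)$ with weight $\lambda_{c,a}(z)$. Its twin emits $(\hat c,a)$ with the same weight. A hub emits its own letter with weight one. Write $\lambda(s,i)$ for the weight with which the vertex $s$ emits the letter $i$. These weights sum to one over $i$. They can be negative only at the exit of an illegal strand and at its twin.

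**Networks.** A *network* $\mathcal F$ is a finite family of strands $\gamma$ with multipliers $\omega_\gamma>0$. Multiply the edge weights of $\gamma$ by $\omega_\gamma$, and merge all hubs of the same type. Let $\{s_t\}$ be the random walk on the resulting weighted graph, started from the distribution proportional to the weighted degrees. It is stationary and reversible. Define

$$p_{\mathcal F}(w_0,w_1,w_2,w_3)=\mathbb E\prod_{t=0}^3\lambda(s_t,w_t).\tag{4.2}$$

This array sums to one and satisfies stationarity and detailed balance. If all strands are legal, draw letters $x_t$ conditionally independently from $\lambda(s_t,\cdot)$. Then $y_t=(s_t,x_t)$ is a finite reversible system that realizes $p_{\mathcal F}$. It is irreducible if the graph is connected.

The table $p_e$ is computed as follows.

**Step 1.** Let $\mathcal J$ be the finite set of all legal free strands of length at most 4 whose initial counters are at most 8. Give each the multiplier 1.

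**Step 2.** Run $\mathcal M$ on $e$ for three steps. Let $\gamma_3$ be the anchored strand of length 3 with exit $L$. Give it the multiplier $10^{-5}$.

**Step 3.** Let $\mathcal F_e$ be the resulting network, and output $p_e=p_{\mathcal F_e}$.

The strand $\gamma_3$ is illegal, since it carries flag 5 into $L$. A realization has to continue this computation instead of stopping it.

### 4.3. Analysis of the construction

The first lemma says that the rest of an accepting computation can be absorbed by adjusting the multipliers in $\mathcal J$.

**Lemma 4.5.** *For every $e$, the array $p_e$ is a table with all $\pi_i>0$. If $\mathcal M$ accepts $e$, then $p_e=p_{\mathcal F}$ for a connected network $\mathcal F$ of legal strands.*

*Proof.* See Appendix C.

In a reversible system on $\mathcal S$, give each hidden state the type of its letter. Call a step *forward* if it leads from a node of some phase $j$ to a node of phase $j+1$. Twins and hubs are not nodes.

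**Lemma 4.6.** *Suppose that a reversible system has the matrices $X(1),X(2),X(3)$ of $p_e$. Then there is a measurable function $\zeta$ from hidden states to $\mathbb R^3$ such that the following hold almost surely.*

1. *The types of $y_0$ and $y_1$ are the types of two adjacent vertices of $\mathcal F_e$.*
2. *If the type of $y_0$ is a node $c$, then $\zeta(y_0)$ satisfies the guard of $c$.*
3. *If the type of $y_0$ is $I$ or a machine node, then the conditional probability of a forward step given $y_0$ is $1/4$.*
4. *On a forward step from type $c$, we have $\zeta(y_1)=A_c\zeta(y_0)$.*

*Proof.* See Appendix D.

### 4.4. Error analysis

Consider the free energy difference $V_r-V_\ell=\log(\pi_\ell/\pi_r)$, estimated by counting along one trajectory of length $M$. To first order, its error is the time average of $g=1_\ell/\pi_\ell-1_r/\pi_r$. Its asymptotic variance is

$$\sigma^2=\lim_{M\to\infty}\frac1M\operatorname{Var}\sum_{t=1}^Mg(x_t)=\int\frac{1+\xi}{1-\xi}\,\rho_g(d\xi)\in[0,\infty],\tag{4.3}$$

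where $\rho_g$ is the spectral measure of $g$ under $P$ [7]. A table does not determine $\sigma^2$, but it does determine the infimum of $\sigma^2$ over its realizations. This is the most optimistic error bar compatible with the table.

**Theorem 4.7.** *If $\mathcal M$ accepts $e$ after $N$ steps, then every realization of $p_e$ satisfies*

$$\sigma^2\ \ge\ 4N^2-\frac1{\pi_\ell}-\frac1{\pi_r}.$$

*Consequently, among rational three-step tables on $\mathcal S$ with all $\pi_i>0$ that have a finite irreducible realization, the infimum of $\sigma^2$ is not bounded by any computable function of the bit size.*

*Proof.* See Appendix F.

Thus $X(1)$, $\kappa(1)$ and $\kappa(2)$ can imply a hidden metastability far beyond any lower bound that an always terminating algorithm extracts from them.

## 5. An explicit example

The alphabet of Theorem 4.1 is large, and we have not tried to minimize it. The gap between reflection positivity and feasibility is already visible with six letters, using a standard matrix from the theory of complete positivity [1].

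Let $\mathcal S=\{o\}\cup\mathbb Z/5$. Consider the stationary process that alternates between $o$ and $\mathbb Z/5$, and whose successive values in $\mathbb Z/5$ form the Markov chain with

$$A_{ii}=5/11,\qquad A_{i,i\pm1}=3/11.$$

The process is time-reversible. The eigenvalues $(5+6\cos(2\pi k/5))/11$ of $A$ are positive.

The process is also reflection positive: for bounded $G$,

$$\mathbb E\big[G(x_0,x_1,\dots)\,G(x_0,x_{-1},\dots)\big]\ge0.$$

Indeed, given $x_0\in\mathbb Z/5$, the two factors are independent and identically distributed. Given $x_0=o$, the expectation is a quadratic form in $A/5$.

Nevertheless its two-step table is infeasible. Suppose that $A=\sum vv^{\mathrm T}$ with nonnegative vectors $v$. The zeros of $A$ force each $v$ to be supported on at most two adjacent points. Since $v_i^2+v_{i+1}^2\ge2v_iv_{i+1}$, the trace of $A$ would be at least the sum of its off-diagonal entries. But $25/11<30/11$, so Theorem 3.1 excludes every hidden reversible chain.

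## 6. Conclusions

The constraints that a hidden reversible chain imposes on transition statistics have a finite description for one and two steps. For three steps they are given by (3.1), and on a suitable fixed alphabet no algorithm can test them all. The same data can force numbers of hidden states and asymptotic variances that exceed every computable bound. An estimator that extends the projection of [17] to three steps can approximate the feasible set, but cannot in general test exact membership.

We do not know the smallest alphabet for which feasibility is undecidable. Our construction also does not settle the corresponding questions for hidden chains in continuous time, or for data consisting of the law of the whole observed process.

## Appendix A. Proof of Theorem 3.1

A one-step table is symmetric, so it is the pair law of a reversible chain on $\mathcal S$.

For a feasible two-step table, (2.1) writes each matrix $[p(a,b,c)]_{a,c}$ as an integral over the compact set $\{uu^{\mathrm T}:u\in\Delta\}$. It is therefore completely positive.

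Conversely, suppose that these matrices are completely positive. By Carathéodory's theorem,

$$[p(a,b,c)]_{a,c}=\sum_s\mu_{bs}\,u^{bs}(u^{bs})^{\mathrm T},\qquad \mu_{bs}>0,\quad u^{bs}\in\Delta,$$

with at most $n(n+1)/2$ terms for each $b$. The matrix $X=X(1)$ is symmetric and satisfies $X_{bc}=\sum_s\mu_{bs}u_c^{bs}$. Define

$$Q\big((b,s),(c,t)\big)=\frac{\mu_{bs}u^{bs}_c\;\mu_{ct}u^{ct}_b}{X_{bc}},$$

with value zero if $X_{bc}=0$. This is symmetric, and its sum over $t$ is $\mu_{bs}u^{bs}_c$. It is thus the pair law of a reversible chain with stationary law $\mu$ and prediction vectors $u^{bs}$, where $f(b,s)=b$. By (2.1), the chain realizes $p$. ∎

## Appendix B. Proof of Theorem 3.2

**Part (1).** In a realization, $\mathbb E[\delta_{x_2}\mid y_1]=u(y_1)$ and $\mathbb E[\delta_{x_1}\mid y_2]=u(y_2)$. Together with (2.2), this gives

$$\mathbb E\,\psi_{\varphi,F}\big(x_1,u(y_1);x_2,u(y_2)\big)=\sum_w\varphi(w)p(w),$$

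which implies (3.1).

Conversely, assume (3.1) and put $\Omega=\mathcal S\times\Delta$. Applying (3.1) to $\pm(\varphi,F)$ shows that $\psi_{\varphi,F}\mapsto\sum_w\varphi(w)p(w)$ is a well-defined linear functional on a subspace of $C(\Omega^2)$, dominated by $\psi\mapsto\max\psi$. By the Hahn–Banach and Riesz theorems, it is integration against a probability measure $Q$ on $\Omega^2$.

Exchanging the two factors of $\Omega^2$ reverses the words in $\varphi$ and leaves $F$ unchanged. Since $p$ satisfies detailed balance, we may symmetrize $Q$. Taking $\varphi=0$ then gives

$$\int F_b(u)\cdot(\delta_c-u)\,dQ=0$$

for all polynomial $F$. By the Stone–Weierstrass theorem, $\mathbb E_Q[\delta_c\mid b,u]=u$.

The reversible chain with pair law $Q$ and observation $f(b,u)=b$ therefore has prediction vector $u$ at the state $(b,u)$. Taking $F=0$ and using (2.2) shows that it realizes $p$. Compactness and convexity follow because (3.1) is a family of closed linear constraints on the set of tables.

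**Part (2).** Partition $\Delta$ into at most $\lceil n/\varepsilon\rceil^n$ cells of $\ell^1$ diameter at most $\varepsilon$. Given a realization, let $q(y)$ consist of $f(y)$ and the cell of $u(y)$. The law of $(q(y_0),q(y_1))$ is symmetric and defines a finite reversible system.

Its prediction vector is $\mathbb E[u(y_0)\mid q(y_0)]$, which is within $\varepsilon$ of $u(y_0)$. By (2.2), the two tables differ by at most $2\varepsilon$ in $\ell^1$. The distance to the set of tables realized with this many states can be approximated by Tarski's theorem and bisection. ∎

## Appendix C. Proof of Lemma 4.5

**Part (1).** We first show that $p_{\mathcal F}$ is determined by statistics that are linear in the multipliers.

Let $\gamma$ be a strand, taken before hubs are merged, with edge weights $W$ and weighted degrees $d$. For a word $w=(w_0,\dots,w_h)$ with $1\le h\le3$, put

$$Y_\gamma(w)=\sum W(s_0,s_1)\prod_{t=1}^{h-1}\frac{W(s_t,s_{t+1})}{d(s_t)}\prod_{t=0}^h\lambda(s_t,w_t).$$

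The sum runs over the walks in $\gamma$, twins included, in which $s_1,\dots,s_{h-1}$ are not hubs. For a network put $Y=\sum_\gamma\omega_\gamma Y_\gamma$.

The total degree of the network is $Z=\sum_{i,j}Y(i,j)$. The degree of the hub $\ell$ is $\sum_jY(\ell,j)$, and similarly for $r$. Cut a four-letter word at each interior hub letter, keeping that letter in both pieces. A hub letter is emitted by a single vertex, and a walk without interior hubs stays in one strand. Hence (4.2) is the product of $Y$ over the pieces, divided by $Z$ and by the degree of the hub at each cut. So $Y$ determines $p_{\mathcal F}$.

**Part (2).** We claim that every free strand $\gamma$ of length at most 4 and flag 5 satisfies

$$Y_\gamma=\sum_{\gamma'\in\mathcal J}a_{\gamma'}Y_{\gamma'}\qquad\text{with}\quad\sum_{\gamma'}|a_{\gamma'}|\le12400.\tag{C.1}$$

For a fixed sequence of nodes, all codes in the strand are linear in $z_1$. Hence $Y_\gamma$ is a polynomial of degree at most 4 in $z_1$. The sequence of nodes is the same for all initial values $k_i\ge4$, because none of the first four steps can then find this counter zero.

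If $k_i>8$, apply Lagrange interpolation in the $i$-th coordinate at the points $2^{-4},\dots,2^{-8}$. On $[0,2^{-8}]$, each of the five Lagrange polynomials is largest in modulus at 0. There its modulus is at most $\prod_{j=1}^4(1-2^{-j})^{-1}<4$. Each counter thus multiplies the sum of absolute coefficients by at most 20.

If the exit is $R$, the resulting strands belong to $\mathcal J$. If it is $L$, interpolate also in the flag at $0,\dots,4$. The absolute coefficients for the value 5 are $\binom5j$ for $0\le j\le4$, and they sum to 31. Since $20\cdot20\cdot31=12400$, this proves (C.1).

**Part (3).** For a strand $\gamma$ of length at least $t\ge3$, define a free strand $\gamma^{[t]}$ as follows. Delete the sites before $t-2$, renumber so that site $t-2$ becomes site 1, and add the appropriate entry. The weights of the retained edges are thereby multiplied by $2^{t-3}$.

A walk of length at most 3 that visits a site beyond $t$, or its twin, stays among the sites from $t-2$ on and their twins. If $\gamma$ and $\gamma'$ agree up to site $t$, all other walks contribute equally to $Y_\gamma$ and $Y_{\gamma'}$. The same reasoning applies to the shortened strands, which agree up to site 3. Therefore

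$$Y_\gamma-Y_{\gamma'}=2^{3-t}\big(Y_{\gamma^{[t]}}-Y_{\gamma'^{[t]}}\big).\tag{C.2}$$

**Part (4).** We check that $p_e$ is a table. Its linear statistics are

$$Y^*=\sum_{\gamma\in\mathcal J}Y_\gamma+10^{-5}\,Y_{\gamma_3}.$$

If $w$ has no letter of type $L$ or $\hat L$, then $Y_{\gamma_3}(w)\ge0$. Otherwise every contributing walk visits site 4 or its twin, so $Y_{\gamma_3}(w)=Y_{\gamma_3^{[3]}}(w)$. By (C.1), this is at most $12400\sum_{\mathcal J}Y_\gamma(w)$ in modulus.

In both cases $Y^*(w)\ge\frac12\sum_{\mathcal J}Y_\gamma(w)\ge0$, so $p_e\ge0$ by Part (1). The letters of types $I$ and $\hat I$ receive positive mass from $\gamma_3$. Every other type occurs in a strand of length one in $\mathcal J$. Hence all $\pi_i>0$.

**Part (5).** Suppose that $\mathcal M$ accepts $e$ after $N$ steps. For $3\le t\le N$, let $\gamma_t$ be the anchored strand of length $t$ with exit $L$. Let $\gamma_{\mathrm{acc}}$ be the anchored strand of length $N$ with exit $R$, which is legal.

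Apply (C.2) to the pairs $(\gamma_{t+1},\gamma_t)$ for $3\le t<N$, and to $(\gamma_{\mathrm{acc}},\gamma_N)$ with $t=N$. Summing expresses $Y_{\gamma_{\mathrm{acc}}}-Y_{\gamma_3}$ through free strands of length at most 4 and flag 5. The absolute coefficients sum to at most $2\sum_{t\ge3}2^{3-t}=4$. By (C.1),

$$Y_{\gamma_{\mathrm{acc}}}-Y_{\gamma_3}=\sum_{\gamma\in\mathcal J}b_\gamma Y_\gamma,\qquad|b_\gamma|\le49600,$$

whatever the value of $N$. Consequently

$$Y^*=\sum_{\gamma\in\mathcal J}(1-10^{-5}b_\gamma)\,Y_\gamma+10^{-5}\,Y_{\gamma_{\mathrm{acc}}}.$$

All multipliers on the right are positive, and all strands there are legal. By Part (1), they form a network with table $p_e$. Every strand meets a hub, and $\gamma_{\mathrm{acc}}$ joins the two hubs, so the network is connected. ∎

## Appendix D. Proof of Lemma 4.6

We regard functions of letters also as functions of hidden states. For such a function $g$, define $\bar g(s)=\sum_i\lambda(s,i)g(i)$ on the vertices of $\mathcal F_e$. Let $\bar P$ be the transition operator of the walk on $\mathcal F_e$. The hypothesis and (4.2) give

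$$\langle g,P^hg'\rangle=\langle\bar g,\bar P^h\bar g'\rangle_{\mathcal F_e},\qquad h=1,2,3,\tag{D.1}$$

where the right side uses the stationary law of the walk. For functions of the type alone, this also holds with $h=0$. Applying (D.1) with $h=1$ to indicators of types proves assertion 1.

**Part (1).** Let $g$ and $k$ be functions of the type with $\bar Pg=k$. Since $P$ and $\bar P$ are self-adjoint, (D.1) gives

$$\|Pg-k\|^2=\langle g,P^2g\rangle-2\langle k,Pg\rangle+\|k\|^2=0.$$

Hence $Pg=k$ almost surely. We apply this twice.

First, $\bar P1_{\hat c}=\theta_c1_c$, where $\theta_c$ is $1/2$ for the entries of free strands and $1/4$ for all other nodes. Hence

$$P1_{\hat c}=\theta_c1_c.\tag{D.2}$$

Second, let $g$ be the indicator of the nodes of a given phase. Then $\bar Pg$ depends only on the type. At nodes and twins this follows from the transition probabilities along a strand. At hubs it holds because each hub type has a single vertex.

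It follows that a hidden state of node type $c$ moves to a node of the next phase with a fixed probability $\alpha_c$, and to a node of the previous phase with a fixed probability $\beta_c$. These numbers are the same as in $\mathcal F_e$. This proves assertion 3.

**Part (2).** Define $\mathbb R^3$-valued functions of letters by

$$G_c(\hat c,a)=v_{c,a}/\theta_c,\qquad G_c^+(\hat c,a)=(A_cv_{c,a})/\theta_c,$$

and by zero on all other letters. Put $\zeta=\sum_cPG_c$.

By (D.2), $PG_c$ vanishes off type $c$. On type $c$ it is a convex combination of the vertices of $K_c$, which proves assertion 2. Since $A_c$ is affine, we also have $PG_c^+=1_c\,A_c\zeta$.

By (4.1), the corresponding functions on the network are $\bar P\bar G_c=1_c\,z$ and $\bar P\bar G_c^+=1_c\,A_cz$, where $z$ is the code of the site. This includes the illegal exit.

**Part (3).** Expanding the square, and using Part (1) and reversibility, gives

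$$\begin{aligned}&\mathbb E\big[\,|A_c\zeta(y_0)-\zeta(y_1)|^2;\ \text{the step is forward}\,\big]\\&\qquad=\sum_c\alpha_c\langle G_c^+,P^2G_c^+\rangle+\sum_c\beta_c\langle G_c,P^2G_c\rangle-2\sum_{c,c'}\langle G_c^+,P^3G_{c'}\rangle.\end{aligned}$$

On the left, $c$ is the type of $y_0$. The last sum runs over pairs of nodes in which the phase of $c'$ is one more than that of $c$.

By (D.1), the right side has the same value for the walk on $\mathcal F_e$. There it is a weighted sum of the numbers $|A_{c_t}z_t-z_{t+1}|^2$ over consecutive nodes of strands. All these numbers vanish, which proves assertion 4. ∎

## Appendix E. Proofs of Theorem 4.1 and Corollary 4.2

**Part (1).** Lemma 4.5 shows that $p_e$ is a table, and proves assertion 1 of the theorem.

Now take any reversible system with the matrices $X(1),X(2),X(3)$ of $p_e$. Let $(c_t,z_t)$, $t\ge1$, be the nodes and codes of the computation on input $e$, with flag 5 and with $c_1$ of phase 1. Let $E_t$ be the set of hidden states of type $c_t$ with $\zeta=z_t$.

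Type $I$ has positive probability, and the only node that follows it in $\mathcal F_e$ is $c_1$. By Lemma 4.6, $\mu(E_1)>0$.

Suppose that $\mu(E_t)>0$. A forward step from $E_t$ then has positive probability, and almost surely ends with $\zeta=A_{c_t}z_t$. By assertion 1 of Lemma 4.6, the node at which it ends is one of the following:

- the exit $L$;
- a node of the next instruction;
- the exit $R$, if step $t$ leads to *accept*.

The flag is 5, so the guard excludes $L$. If there is a next instruction, the guards select $c_{t+1}$, and so $\mu(E_{t+1})>0$. If step $t$ leads to *reject*, no possibility remains. This contradiction proves assertion 2.

A halting computation repeats no configuration. If it accepts after $N$ steps, then $E_1,\dots,E_N$ are disjoint sets of positive probability. This proves assertion 3.

**Part (2).** An algorithm for either problem in assertion 1 of the corollary, applied to $p_e$, would separate the accepted inputs from the rejected ones. No such algorithm exists.

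For $e\ge2$ the first counter starts at a value of at least 4, so the first three nodes of the computation do not depend on $e$. Only the emission weights of $\gamma_3$ vary, and they are affine in $\xi=2^{-2^e}$. Thus $p_e=p(\xi)$ for one polynomial map $p(\cdot)$. If $\mathcal P_3$ were semialgebraic, then $\{\xi:p(\xi)\in\mathcal P_3\}$ would be a finite union of points and intervals. The feasibility of $p_e$ would then be the same for all large $e$. Since infinitely many inputs are accepted and infinitely many are rejected, assertion 2 follows.

By Remark 2.2, the rational tables with a finite realization can be enumerated. By Theorem 3.2, so can the infeasible ones, because they have positive distance from $\mathcal P_3$. If these two sets covered all rational tables, feasibility would be decidable. Hence some rational feasible table has no finite realization.

Finally, a computable bound on the least number of hidden states would bound the length of an accepting computation computably in $e$, by Theorem 4.1. Acceptance would then be decidable. This proves assertion 3. ∎

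## Appendix F. Proof of Theorem 4.7

Take a realization of the whole table $p_e$, with $\zeta$ and $G_c$ as in Appendix D.

**Part (1).** We show that twins preserve the stored vector. Let $H_c$ equal $v_{c,a}$ on the letter $(c,a)$ and zero on all other letters. On hidden states of type $\hat c$, put $\hat\zeta=PH_c$. Such a state moves to type $c$ with probability one. By (2.1), (2.2) and (D.2),

$$\begin{aligned}&\mathbb E\big[\,|\zeta(y_1)-\hat\zeta(y_2)|^2\,1_c(x_1)1_{\hat c}(x_2)\big]\\&\quad=\mathbb E\big[\theta_c\,G_c(x_0)\cdot G_c(x_2)+1_{\hat c}(x_1)\,H_c(x_0)\cdot H_c(x_2)-2\cdot1_{\hat c}(x_2)\,G_c(x_0)\cdot H_c(x_3)\big].\end{aligned}$$

The right side depends only on the table, so we may evaluate it by (4.2). A site of type $c$ with stationary mass $b$ and code $z$, together with its twin, contributes $(1+1-2)\,\theta_cb\,|z|^2=0$. Hence $\zeta$ and $\hat\zeta$ agree across almost every step between types $c$ and $\hat c$.

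**Part (2).** We construct a function that changes slowly between the two hubs. The possible successors of a node are as follows: $B_c$ is followed by $c$, and a machine node by $L$, by a node of the next instruction, or by $R$ if it leads to *accept*.

From a pair $(c,z)$ with $z\in\mathbb R^3$, pass to $(c',A_cz)$, where $c'\ne L$ is a successor whose guard holds at $A_cz$. There is at most one such $c'$. Let $\nu(c,z)$ be the number of these passages needed to reach $R$, and $\infty$ if $R$ is never reached. Define $\Phi$ on hidden states as follows.

- On the types $\ell,L,\hat L,I,\hat I$, put $\Phi=N$.
- On the types $r,R,\hat R$, put $\Phi=0$.
- On any other type $c$ or $\hat c$, let $z$ be the value of $\zeta$ or $\hat\zeta$ respectively. Put $\Phi=N$ if $z^{(3)}<9/2$, and $\Phi=\min\{N,\nu(c,z)\}$ otherwise.

We claim that $|\Phi(y_1)-\Phi(y_0)|\le1$ almost surely. Steps to or from a hub do not change $\Phi$. By Part (1), neither do steps to or from a twin. A forward step from $I$ ends at $(c_1,z^*)$, where $\nu=N$.

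Every other forward step preserves the flag. If the flag is below $9/2$, the step cannot enter $R$, and $\Phi=N$ at both ends. Otherwise it cannot enter $L$, and $\nu$ either decreases by one or stays infinite. The remaining steps are reversals of forward steps. This proves the claim.

**Part (3).** The claim gives

$$\langle\Phi,\Phi-P\Phi\rangle=\tfrac12\,\mathbb E\big(\Phi(y_1)-\Phi(y_0)\big)^2\le\tfrac12,$$

while $\langle g,\Phi\rangle=N$. We may assume that $\sigma^2<\infty$. The Cauchy–Schwarz inequality in the spectral representation then yields

$$\int\frac{\rho_g(d\xi)}{1-\xi}\ge2N^2.$$

By (4.3), $\sigma^2\ge4N^2-\|g\|^2$, and $\|g\|^2=1/\pi_\ell+1/\pi_r$.

A computable bound on the infimum of $\sigma^2$ would therefore bound $N$ computably in $e$. This would make acceptance decidable, which is impossible. ∎

## References

[1] A. Berman and N. Shaked-Monderer, *Completely Positive Matrices*, World Scientific, 2003.

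[2] V. D. Blondel and V. Canterini, *Undecidable problems for probabilistic automata of fixed dimension*, Theory Comput. Syst., 36 (2003), pp. 231–245.

[3] H. Fu, C. A. Miller, and W. Slofstra, *The membership problem for constant-sized quantum correlations is undecidable*, arXiv:2101.11087.

[4] C. J. Geyer, *Practical Markov chain Monte Carlo*, Statist. Sci., 7 (1992), pp. 473–483.

[5] H. Hatami and S. Norine, *Undecidability of linear inequalities in graph homomorphism densities*, J. Amer. Math. Soc., 24 (2011), pp. 547–565.

[6] P. E. T. Jorgensen, K.-H. Neeb, and G. Ólafsson, *Reflection positive stochastic processes indexed by Lie groups*, arXiv:1510.07445.

[7] C. Kipnis and S. R. S. Varadhan, *Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions*, Comm. Math. Phys., 104 (1986), pp. 1–19.

[8] A. Klein, *The semigroup characterization of Osterwalder–Schrader path spaces and the construction of Euclidean fields*, J. Funct. Anal., 27 (1978), pp. 277–291.

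[9] P. Koiran, M. Cosnard, and M. Garzon, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci., 132 (1994), pp. 113–128.

[10] M. L. Minsky, *Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines*, Ann. of Math., 74 (1961), pp. 437–455.

[11] H. Rogers, *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, 1967.

[12] D. J. Skinner and J. Dunkel, *Improved bounds on entropy production in living systems*, Proc. Natl. Acad. Sci. USA, 118 (2021), e2024300118.

[13] F. Noé, H. Wu, J.-H. Prinz, and N. Plattner, *Projected and hidden Markov models for calculating kinetics and metastable states of complex molecules*, J. Chem. Phys., 139 (2013), 184114.

[14] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.

[15] M. Vidyasagar, *The complete realization problem for hidden Markov models: a survey and some new results*, Math. Control Signals Systems, 23 (2011), pp. 1–65.

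[16] Z. Wang and M. Navascués, *Two-dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems*, Proc. R. Soc. A, 474 (2018), 20170822.

[17] H. Wu and F. Noé, *Optimal estimation of free energies and stationary densities from multiple biased simulations*, arXiv:1212.6711.
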